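\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\MM}{\mathcal M}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hyp}[1]{\textup{($\mathcal H$#1)}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sharp limits for mirror-image estimation of Sobol' indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Da Veiga, Gamboa, Klein, Lagnoux and Prieur estimate a Sobol' index of order $d$ from one i.i.d.\ sample by reflecting the data across the faces of the input cube and smoothing with a high-order product kernel. We show that the central limit theorem stated for this estimator fails for every $d\ge3$, even in a linear model, and we determine what the construction can achieve. Suppose that the output is bounded and noisy, the input density is smooth and positive, and the regression function is smooth with a nonzero boundary slope in each input. Then the estimator has a systematic error that is asymptotically at least $C_*n^{-3/(d+3)}$, with an explicit and sharp constant. The bound covers symmetric product kernels of any order, under mild size and support conditions, even when selected from the data among polynomially many. For smooth models whose density reflects smoothly, we find the exact boundary condition under which such kernels can be efficient. Finally, one explicit non-product kernel restores efficiency in every dimension when the density and the regression function have mixed H\"older regularity above $1/2$. This threshold is sharp for the construction.
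\end{abstract}

\section{Introduction}

Let $Y=G(V_1,\dots,V_p)$ be the output of a model with random inputs, and let $X\in[0,1]^d$ collect $d<p$ of these inputs. The share of the variance of $Y$ explained by $X$ is the closed Sobol' index
\[
S^X=\frac{T-\E[Y]^2}{\Var(Y)},\qquad T=\E[m(X)^2],\qquad m(x)=\E[Y|X=x].
\]
When only an i.i.d.\ sample is available, the difficulty lies in $T$. Rank statistics give a central limit theorem at rate $\sqrt n$ for $d=1$ \cite{GGKL}, and nearest neighbors give one for $d\le3$ \cite{DGLW}. High-order kernels work in any dimension if a neighborhood of the boundary is removed from the target \cite{DS}.

\medskip
To estimate $T$ itself, Da Veiga, Gamboa, Klein, Lagnoux and Prieur \cite{DV} insert a boundary-corrected leave-one-out smoother into the efficient influence function. Their first estimator uses one-sided kernels, and they report that it is numerically unstable. Their second one, used in all their experiments, augments the sample with its mirror images. Theorem~4.1 of \cite{DV} states that both are asymptotically efficient for any $d$, given H\"older regularity $\alpha>d/2$ and a kernel of matching order.\footnote{Statement numbers refer to the arXiv version of \cite{DV}.} Yet a kernel of order four does no better than one of order two in their simulations of total indices, and the authors leave open when a higher order helps.

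\medskip
This paper determines how far the mirror-image estimator can be pushed. The first estimator of \cite{DV} is not affected by our results.
\begin{itemize}
\item Theorem~4.1(ii) of \cite{DV} is false for every $d\ge3$. The sum of $d+1$ independent uniform inputs is a counterexample (Corollary~\ref{cor:false}).
\item Changing the product kernel does not cure this. In a bounded, noisy, smooth model with nonzero boundary slopes, the estimator falls below its efficient oracle by at least $(C_*-o_\P(1))n^{-3/(d+3)}$ (Theorem~\ref{th:lower}). The kernel may change with $n$ and with the coordinate, and may be selected from the data, within the limits set in Section~\ref{sec:dict}. The constant is sharp, and the cross-validated Epanechnikov kernel of order two is within a factor $1.44$ of it in every dimension.
\item In a bounded, noisy, infinitely smooth model whose density reflects smoothly, these kernels can be efficient if and only if $\sum_j(2r_j+1)^{-1}<1$. Here $r_j$ is the order of the first odd normal derivative of $m$ that does not vanish on the faces $x_j\in\{0,1\}$ (Theorem~\ref{th:iff}).
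\item The obstruction comes from combining reflection with a \emph{product} kernel. With a hyperbolic-cross kernel, the same estimator is efficient in every dimension, with no boundary condition. It needs mixed H\"older regularity $\beta>1/2$, which is weaker than $\alpha>d/2$, and $\beta=1/2$ is not enough (Theorem~\ref{th:hyp}).
\end{itemize}

The mechanism is simple. A symmetric kernel applied to reflected data produces a fit with zero normal derivative on the boundary. The fit needs a layer of some width $h$ to recover the slope of $m$. This costs $h^3$ in squared error, however many moments of the kernel vanish.

\medskip
Several ingredients are classical. Reflection is a standard device in density estimation \cite{Schuster}, where it is commonly analyzed under vanishing boundary derivatives \cite{LLW}. The $h^3$ effect of a kink on a univariate density estimator is described in \cite{vE,CH}. The form of the optimal kernel for algebraically decaying Fourier transforms goes back to \cite{WL}, and our extremal kernel is Silverman's spline kernel \cite{Silverman}. Proposition~\ref{prop:cv} is a version of the cross-validation theorem of \cite{HM} for general signed kernels, without trimming the boundary. Hyperbolic crosses are a standard tool \cite{DTU}, in particular for cosine-type expansions \cite{Adcock}. To our knowledge, the counterexample, the sharp bound over product kernels and the efficiency criteria are new.

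\medskip
Section~\ref{sec:setting} gives the setting. Section~\ref{sec:proc} defines the estimators and states the preliminary results, and Section~\ref{sec:main} contains the main theorems. We compare them with existing methods in Section~\ref{sec:comp} and apply them to test cases in Section~\ref{sec:appl}. All proofs are in Appendix~\ref{app}.

\section{Setting}\label{sec:setting}

\subsection{Model and purpose}

We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$. Let $f$ be the density of $X$, and write $g=fm$, $\sigma^2(x)=\Var(Y|X=x)$ and $\varepsilon_i=Y_i-m(X_i)$. The oracle
\[
T_n^\circ=\frac1n\sum_{i=1}^n\bigl(2Y_i-m(X_i)\bigr)m(X_i)
\]
satisfies $\sqrt n(T_n^\circ-T)\to\mathcal N(0,\sigma_T^2)$ in law, where $\sigma_T^2=\Var((2Y-m(X))m(X))$. Its centered summand is the efficient influence function of $T$ \cite{DS,KLRN}. Following \cite[Lemma~25.23]{vdV}, we call an estimator $\widehat T_n$ \emph{efficient} if $\widehat T_n-T_n^\circ=o_\P(n^{-1/2})$.

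The index $S^X$ is then estimated by inserting the empirical mean and variance of $Y$. If $\E Y^4<\infty$ and $\Var(Y)>0$, all our results carry over to $S^X$, with the distance to the oracle divided by $\Var(Y)$.

\subsection{Notation and assumptions}

As in \cite{DV}, $\mathcal C^\alpha$ consists of the functions on $[0,1]^d$ whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$. Each statement specifies which of the following assumptions it uses.
\begin{itemize}
\item[\hyp1] The density $f$ is continuous and positive on $[0,1]^d$.
\item[\hyp2] The output $Y$ is bounded.
\item[\hyp3] The functions $f$ and $m$ belong to $\mathcal C^2$.
\end{itemize}
The noise and the boundary slopes are measured by
\[
\Sigma=\int_{[0,1]^d}\sigma^2(x)\,dx,\qquad
A_j=\int_{\{x_j=0\}}(\partial_jm)^2f+\int_{\{x_j=1\}}(\partial_jm)^2f,
\]
where the last two integrals are over faces of the cube.
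\begin{itemize}
\item[\hyp4] The numbers $\Sigma,A_1,\dots,A_d$ are positive.
\item[\hyp5] The functions $f$ and $m$ are infinitely differentiable on $[0,1]^d$. For every $j$ and every odd $r$, $\partial_j^rf=0$ on the faces $x_j\in\{0,1\}$.
\end{itemize}
The boundary condition in \hyp5 holds when $f$ is constant near the boundary, as assumed in \cite{DV}. Under \hyp5, let $r_j$ be the smallest odd $r$ such that $\partial_j^rm$ is not identically zero on the faces $x_j\in\{0,1\}$, with $r_j=\infty$ if there is none. Set
\[
\Gamma=\sum_{j=1}^d\frac1{2r_j+1}.
\]

For $0<\beta\le1$, the mixed H\"older class $\MM^\beta$ consists of the functions $u$ for which there is a constant $C$ such that
\begin{equation}\label{eq:mixed}
\Bigl|\sum_{\mathsf t\subset\mathsf s}(-1)^{|\mathsf t|}u(y_{\mathsf t},x_{\sim\mathsf t})\Bigr|\le C\prod_{j\in\mathsf s}|x_j-y_j|^\beta
\end{equation}
for all nonempty $\mathsf s\subset\{1,\dots,d\}$ and all $x,y\in[0,1]^d$. The point $(y_{\mathsf t},x_{\sim\mathsf t})$ takes its coordinates in $\mathsf t$ from $y$ and the others from $x$.

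We denote by $(\phi_\nu)_{\nu\in\N^d}$ the orthonormal basis of $L^2([0,1]^d)$ obtained by normalizing $\prod_j\cos(\pi\nu_jx_j)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Estimation procedure and preliminary results}\label{sec:proc}

\subsection{The mirror-image estimator}

A \emph{kernel} is a bounded measurable function $K$ on $\R^d$ that vanishes outside $[-1,1]^d$, is even in each coordinate and has integral one. It may take negative values, and the bandwidth is part of it. A \emph{product kernel} has the form $K(v)=\prod_jk_j(v_j)$, with univariate kernels $k_j$. The case treated in \cite{DV} is
\[
K_h(v)=\prod_{j=1}^dh_j^{-1}k(v_j/h_j).
\]
For $a\in\{-1,0,1\}^d$, let $M^a(y)$ have $j$th coordinate $-y_j$, $y_j$ or $2-y_j$ according as $a_j=-1$, $0$ or $1$. Put $\KK(x,y)=\sum_aK(M^a(y)-x)$. The mirror-image estimator is
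\[
\widetilde T_n(K)=\frac1n\sum_{i=1}^n(2Y_i-\widetilde m_i)\widetilde m_i,\qquad
\widetilde m_i=\frac{\sum_{l\ne i}Y_l\,\KK(X_i,X_l)}{\sum_{l\ne i}\KK(X_i,X_l)},
\]
with $\widetilde m_i=0$ if the denominator vanishes. We study its \emph{deficit}
\begin{equation}\label{eq:deficit}
\Delta_n(K)=T_n^\circ-\widetilde T_n(K)=\frac1n\sum_{i=1}^n(Y_i-\widetilde m_i)^2-\frac1n\sum_{i=1}^n\varepsilon_i^2 .
\end{equation}
Efficiency means $\Delta_n=o_\P(n^{-1/2})$. By \eqref{eq:deficit}, choosing $K$ by leave-one-out cross-validation, as is done for the bandwidths in \cite{DV}, minimizes $\Delta_n(K)$.

Let $F\colon\R^d\to[0,1]^d$ replace each coordinate by its distance to $2\mathbb Z$. The function $\KK$ is symmetric, and its integral operator is
\begin{equation}\label{eq:op}
\KK u(x)=\int_{[0,1]^d}\KK(x,y)u(y)\,dy=\int K(v)\,u(F(x+v))\,dv .
\end{equation}
Hence $\KK\phi_\nu=\lambda_\nu\phi_\nu$ with $\lambda_\nu=\int K(v)\prod_j\cos(\pi\nu_jv_j)\,dv$. We also have
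\begin{equation}\label{eq:norms}
|\KK|\le3^d\|K\|_\infty,\qquad\int|\KK(x,y)|\,dy\le\|K\|_1,\qquad\int\KK(x,y)^2dy\le3^d\|K\|_2^2,
\end{equation}
and Parseval's identity gives $\|K\|_2^2\le\sum_\nu\lambda_\nu^2=\iint\KK^2\le2^d\|K\|_2^2$.

\subsection{Dictionaries of kernels}\label{sec:dict}

A \emph{dictionary} is a sequence $(\DD_n)$ of nonrandom sets of kernels such that, for some $\kappa\ge1$, all large $n$ and all $K\in\DD_n$,
\begin{equation}\label{eq:dict}
\#\DD_n\le n^\kappa,\qquad\|K\|_1\le(\log n)^\kappa,\qquad n\,\frac{\|K\|_2^2}{\|K\|_\infty^2}\ge n^{1/\kappa}.
\end{equation}
It is \emph{local} if, in addition, its kernels vanish outside $[-n^{-1/\kappa},n^{-1/\kappa}]^d$.

The number $\kappa$ may be arbitrarily large. For $K_h$, the last condition in \eqref{eq:dict} asks that $nh_1\cdots h_d$ exceed some positive power of $n$. Nothing is assumed about the order of the kernels, and their shape may change with $n$. A lower bound on $\min_{K\in\DD_n}\Delta_n(K)$ applies to every data-driven choice in $\DD_n$.

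When $\KK f>0$, set $\overline m=\KK g/\KK f$, $b_K=\overline m-m$ and
\[
\RR_n(K)=\int b_K^2f+\frac1{n-1}\iint\frac{\KK(x,y)^2}{(\KK f(x))^2}\Bigl(\sigma^2(y)+(m(y)-\overline m(x))^2\Bigr)f(x)f(y)\,dx\,dy .
\]

\begin{prop}\label{prop:cv}
Assume \hyp1 and \hyp2. Let $(\DD_n)$ be a dictionary with $\KK f\ge c$ for all $K\in\DD_n$ and all large $n$. For every $\eta>0$,
\[
\max_{K\in\DD_n}\frac{|\Delta_n(K)-\RR_n(K)|}{\RR_n(K)+\|K\|_2^2/n+n^{\eta-1}}\xrightarrow{\ \P\ }0 .
\]
\end{prop}

\begin{cor}\label{cor:local}
Assume \hyp1 and \hyp2, and let $f$ and $m$ be Lipschitz. Uniformly over any local dictionary,
\[
\Delta_n(K)=(1+o_\P(1))\int b_K^2f+(\Sigma+o_\P(1))\frac{\|K\|_2^2}{n}.
\]
\end{cor}

For a product kernel, $\|K\|_2^2=\prod_jR(k_j)$ with $R(k)=\int k^2$. The key lemma says that a small bias forces \emph{each} of these factors to be large.

\begin{lem}\label{lem:bias}
Assume \hyp1. The following bounds hold uniformly over any local dictionary of product kernels.

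(i) Under \hyp3, $\displaystyle\int b_K^2f\ge\frac{27}{8192}\sum_{j=1}^d\frac{A_j-o(1)}{R(k_j)^3}$.

(ii) Under \hyp5, if $r_j<\infty$, then $\int b_K^2f\ge c\,R(k_j)^{-(2r_j+1)}$ for large $n$.
\end{lem}

\subsection{An alternative kernel}

Let $I_0=\{0\}$ and $I_l=\{2^{l-1},\dots,2^l-1\}$ for $l\ge1$. For $l\in\N^d$, write $I_l=\prod_jI_{l_j}$ and $|l|=\sum_jl_j$. Put $\chi_0=1/2$ and $\chi_l(t)=\sum_{\nu\in I_l}\cos(\pi\nu t)$ for $l\ge1$. Let $J$ be the largest integer with $2^J\le\max(1,\sqrt n/(\log n)^d)$, and define
\[
K_n^{\rm hc}(v)=\sum_{|l|\le J}\ \prod_{j=1}^d\chi_{l_j}(v_j),\qquad v\in[-1,1]^d .
\]
The operator \eqref{eq:op} of this kernel is the orthogonal projection onto the $\phi_\nu$ indexed by the hyperbolic cross $\Lambda_n=\bigcup_{|l|\le J}I_l$. We have $\#\Lambda_n\le C2^JJ^{d-1}=o(\sqrt n)$. Both $\|K_n^{\rm hc}\|_\infty$ and $\|K_n^{\rm hc}\|_2^2$ are of order $\#\Lambda_n$, and the usual bound on Dirichlet kernels gives $\|K_n^{\rm hc}\|_1\le CJ^{2d}$. So this kernel satisfies \eqref{eq:dict}.

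\begin{lem}\label{lem:mixed}
The class $\MM^\beta$ is closed under products, and $\mathcal C^\alpha\subset\MM^{\min(1,\alpha/d)}$. If $u\in\MM^\beta$ with $\beta>1/2$, then for $K=K_n^{\rm hc}$,
\[
\|\KK u-u\|_2^2=o(n^{-1/2})\qquad\text{and}\qquad\|\KK u-u\|_\infty\to0 .
\]
\end{lem}

\section{Lower bounds and central limit theorems}\label{sec:main}

We begin with the estimator of \cite{DV}. For a univariate kernel $k$, set
\[
\varphi_k(s)=2\int_s^\infty(t-s)k(t)\,dt,\qquad B(k)=\int_0^\infty\varphi_k^2,\qquad Q(k)=B(k)R(k)^3 .
\]
Since $\varphi_k'(0)=-1$, we have $B(k)>0$ whatever the order of $k$. The number $Q(k)$ is unchanged by rescaling $k$. Fix $0<\delta<1/(d+3)$ and let
\[
\mathbb H_n=\{h\in(0,n^{-\delta}]^d:\ nh_1\cdots h_d\ge n^\delta\}.
\]

\begin{thm}[Expansion of the deficit]\label{th:exp}
Assume \hyp1--\hyp3 and fix a univariate kernel $k$. For nonrandom $h\in\mathbb H_n$,
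\[
\Delta_n(K_h)=B(k)\sum_{j=1}^dA_jh_j^3+\frac{\Sigma\,R(k)^d}{nh_1\cdots h_d}+o_\P(1)\Bigl(\max_jh_j^3+\frac1{nh_1\cdots h_d}\Bigr).
\]
If $k$ is Lipschitz on $\R$, the $o_\P(1)$ term is uniform over $h\in\mathbb H_n$.
\end{thm}

For $q>0$, define
\begin{equation}\label{eq:const}
\mathsf C(q)=(d+3)\Bigl(q^d\,(\Sigma/3)^3\prod_{j=1}^dA_j\Bigr)^{1/(d+3)} .
\end{equation}

\begin{cor}[Failure of the central limit theorem]\label{cor:false}
Assume \hyp1--\hyp3.

(i) Let $d\ge3$, suppose that some $A_j$ is positive, and take $h_1=\dots=h_d=n^{-\gamma}$ with $0<\gamma<1/(2d)$. For every kernel $k$, $\sqrt n\,(\widetilde T_n(K_h)-T)\to-\infty$ in probability.

(ii) Assume also \hyp4, let $k$ be Lipschitz on $\R$, and let $\widetilde T_n^{\rm cv}=\sup_{h\in\mathbb H_n}\widetilde T_n(K_h)$ be the estimator with cross-validated bandwidths. It is efficient if $d\le2$. Otherwise,
\begin{align*}
\sqrt n\,(\widetilde T_n^{\rm cv}-T)&\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(-\mathsf C(Q(k)),\sigma_T^2\bigr)&&\text{if }d=3,\\
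n^{3/(d+3)}(\widetilde T_n^{\rm cv}-T)&\xrightarrow{\ \P\ }-\mathsf C(Q(k))&&\text{if }d\ge4 .
\end{align*}
\end{cor}

\begin{rem}
Take $Y=V_1+\dots+V_{d+1}$ with independent uniform inputs, $X=(V_1,\dots,V_d)$, and an Epanechnikov kernel of even order $\alpha>d/2$. The hypotheses of \cite[Theorem~4.1(ii)]{DV} hold. By (i), its conclusion fails for $d\ge3$ with every bandwidth that it allows. The gap is in the proof of Lemma~A.2 of \cite{DV}, which treats the reflection of $m$ as a $\mathcal C^\alpha$ function on $[-1,2]^d$. Near the face $x_1=0$, the reflection of $x_1$ is $|x_1|$.
\end{rem}

We now optimize over the kernel as well.

\begin{thm}[Sharp lower bound for product kernels]\label{th:lower}
Assume \hyp1--\hyp4 and let $C_*=\mathsf C(27/8192)$. For every local dictionary of product kernels,
\[
\min_{K\in\DD_n}\Delta_n(K)\ge(C_*-o_\P(1))\,n^{-3/(d+3)} .
\]
For each such model, $C_*$ cannot be replaced by a larger constant.
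\end{thm}

The next result identifies the boundary condition that product kernels require.

\begin{thm}[Exact boundary condition]\label{th:iff}
Assume \hyp1, \hyp2, \hyp5 and $\Sigma>0$.

(i) For every local dictionary of product kernels, there is $c>0$ such that $\min_{K\in\DD_n}\Delta_n(K)\ge c\,n^{-1/(1+\Gamma)}$ with probability tending to one.

(ii) For every $\eta>0$, some local dictionary consisting of a single product kernel for each $n$ achieves $\Delta_n=O_\P(n^{\eta-1/(1+\Gamma)})$. If all the $r_j$ are finite, one can take $\eta=0$.

In particular, an efficient estimator can be obtained from a local dictionary of product kernels if and only if $\Gamma<1$.
\end{thm}

Three inputs with nonzero boundary slope thus suffice to rule out efficiency. If all the $r_j$ are equal, the condition says that the odd normal derivatives of $m$ vanish up to order $(d-1)/2$. No such condition is needed for the kernel $K_n^{\rm hc}$.

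\begin{thm}[Central limit theorem in every dimension]\label{th:hyp}
(i) Assume \hyp1, let $\sigma^2$ be bounded, and let $f,m\in\MM^\beta$ for some $\beta>1/2$. Then $\widetilde T_n(K_n^{\rm hc})$ is efficient, and
\[
\sqrt n\,\bigl(\widetilde T_n(K_n^{\rm hc})-T\bigr)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_T^2).
\]
This applies in particular if $f,m\in\mathcal C^\alpha$ for some $\alpha>d/2$.

(ii) There is a bounded model with uniform inputs and $m\in\MM^{1/2}\cap\bigcap_{\alpha<d/2}\mathcal C^\alpha$ with the following property. For every dictionary, whether or not its kernels are local or of product form, $\min_{K\in\DD_n}\Delta_n(K)\ge c\,n^{-1/2}$ with probability tending to one.
\end{thm}

\begin{rem}
The kernel $K_n^{\rm hc}$ depends only on $n$ and $d$. It can also be added to any local dictionary before cross-validating. Under the assumptions of Corollary~\ref{cor:local} and Theorem~\ref{th:hyp}(i), with $\Sigma>0$, the deficits of the local kernels are all positive with probability tending to one. The selected deficit then lies between $\min(0,\Delta_n(K_n^{\rm hc}))$ and $\Delta_n(K_n^{\rm hc})$, so the selected estimator is efficient.
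\end{rem}

\section{Comparison with existing methods}\label{sec:comp}

\paragraph{Trimmed and one-sided kernels.}
The estimator of \cite{DS} discards the boundary layer, at the price of changing the target. The first estimator of \cite{DV} never smooths across a face. Our lower bounds apply to neither. Theorem~\ref{th:hyp}(i) keeps both the full target and a symmetric kernel. It also removes the assumption of \cite{DV} that $f$ is flat near the boundary.

\paragraph{Nearest neighbors.}
For $d=3$, the estimator of \cite{DGLW} has a centered Gaussian limit under regularity conditions, although it is not efficient. Under \hyp1--\hyp4, the mirror-image estimator with local product kernels has already lost its centering in that dimension.

\paragraph{Cross-fitting.}
Dette and Han \cite[Theorem~2.4]{DH} prove that the cross-fitted one-step estimator is efficient if the regression estimator has $L^2$ error $o_\P(n^{-1/4})$ and is consistent in $L^4$. That is a sufficient condition on an unspecified smoother. For leave-one-out mirror-image smoothers, Proposition~\ref{prop:cv} gives a two-sided equivalence, and our theorems decide when the required accuracy can be reached.

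\paragraph{Higher-order corrections.}
Our lower bounds concern a class of estimators at each fixed model. They are not minimax bounds. Estimators of a different form, based on higher-order influence functions, reach the parametric rate down to regularity $d/4$ \cite{RLTV}. See \cite{AL,DMRW} for recent results below that threshold with constant conditional variance.

\section{Applications to test cases}\label{sec:appl}

The figures below are asymptotic constants obtained by direct integration. No simulation is involved, and lower-order terms may matter at moderate sample sizes.

\paragraph{The order of the kernel.}
By \eqref{eq:const}, the deficit of a cross-validated kernel exceeds the optimum by the factor $(8192\,Q(k)/27)^{d/(d+3)}$. For the two Epanechnikov kernels used in \cite{DV}, this gives:
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccccc}
\hline
Order & $k(t)$ on $[-1,1]$ & $R(k)$ & $B(k)$ & $8192\,Q(k)/27$ & Factor for $d=4$\\
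\hline
2 & $\frac34(1-t^2)$ & $\frac35$ & $\frac{11}{504}$ & $1.430$ & $1.23$\\
4 & $\frac{15}{32}(1-t^2)(3-7t^2)$ & $\frac54$ & $\frac{2215}{1153152}$ & $1.138$ & $1.08$\\
\hline
\end{tabular}
\end{center}
Under \hyp1--\hyp4, raising the order never improves the rate. For $d=4$, passing from order two to order four reduces the deficit by about $12\%$. No local dictionary of product kernels reduces it by more than $19\%$.

\paragraph{A linear model.}
Let $Y=V_1+\dots+V_4$ with independent uniform inputs, and let $X=(V_1,V_2,V_3)$. Then $A_j=2$ and $\Sigma=1/12$, so $\mathsf C(Q(k))^2=2Q(k)=33/3500$ for the kernel of order two. The efficient estimator of $S^X=3/4$ has limiting variance $(7/480)/\Var(Y)^2$. The cross-validated estimator is therefore shifted by $0.80$ standard deviations. A nominal $95\%$ interval has limiting coverage of about $87\%$.

\paragraph{The Bratley function.}
For $G(v)=\sum_{i=1}^5(-1)^iv_1\cdots v_i$ with independent uniform inputs, each total index is $1-S^X$ with $d=4$. The regression function is multilinear and depends on all four coordinates, so \hyp4 holds. The total indices are thus overestimated by a term of exact order $n^{-3/7}$ after cross-validation. The coverage of intervals of length $O(n^{-1/2})$ around these estimates tends to zero.

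\paragraph{The g-Sobol function.}
Here $m(x)=\prod_j(|4x_j-2|+a_j)/(1+a_j)$ is not in $\mathcal C^2$. However, the proof of the inequality in Theorem~\ref{th:lower} uses less than \hyp3. It needs only that $f$ and $m$ are Lipschitz, and that $\partial_jf$ and $\partial_jm$ are Lipschitz within distance $1/4$ of the faces $x_j\in\{0,1\}$. So the inequality holds here too. In both of the last two examples $m\in\MM^1$, and $\widetilde T_n(K_n^{\rm hc})$ is efficient.

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proof of Proposition~\ref{prop:cv} and Corollary~\ref{cor:local}}

Besides the inequalities of Bernstein and Hoeffding, we use two known results. First, let $\Phi$ be a bounded function of independent variables, and let $\Phi^{(l)}$ be its value when the $l$th variable is replaced by an independent copy. By \cite[Theorem~2]{BBLM} and Jensen's inequality, for $q\ge2$,
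\begin{equation}\label{eq:bblm}
\|\Phi-\E\Phi\|_{L^q}\le C_q\Bigl\|\sum_l(\Phi-\Phi^{(l)})^2\Bigr\|_{L^{q/2}}^{1/2}.
\end{equation}
Second, let $\varepsilon$ have independent, centered, uniformly bounded coordinates, and let $W$ be a matrix with zero diagonal and Frobenius norm $\|W\|_F$. The Hanson--Wright inequality \cite[Theorem~1.1]{RV} gives
\begin{equation}\label{eq:hw}
\P\bigl(|\langle\varepsilon,W\varepsilon\rangle|>t\|W\|_F\bigr)\le2e^{-ct},\qquad t\ge1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cv}]
Write $Z\prec Z'$ if, for all $s,q>0$, we have $\P(|Z|>n^sZ')\le n^{-q}$ for large $n$, uniformly in $K\in\DD_n$ and in the sample indices. This relation absorbs powers of $\log n$ and allows union bounds over polynomially many events.

Put $N=\|K\|_2^2\ge2^{-d}$ and $L=n\RR_n(K)+N$. From \eqref{eq:dict} and $N\le\|K\|_1\|K\|_\infty$ we get
\[
\|K\|_\infty/n\le\sqrt{N/n},\qquad N/n\prec n^{-1/\kappa},\qquad\|\overline m\|_\infty+\|b_K\|_\infty\le C(\log n)^\kappa .
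\]
Let $D_i=\widetilde m_i-m(X_i)$, and write $|\cdot|$ for the Euclidean norm on $\R^n$. By \eqref{eq:deficit},
\begin{equation}\label{eq:split}
n\Delta_n(K)=|D|^2-2\langle\varepsilon,D\rangle .
\end{equation}

\emph{Step 1: bounds for one row.}
Add an independent sample $(X_{n+l},Y_{n+l})_{l\le n}$. For distinct $i,l\le2n$, set
\[
a_{il}=\frac{|\KK(X_i,X_l)|}n,\qquad z_{il}=\frac{\KK(X_i,X_l)\,(Y_l-\overline m(X_i))}{(n-1)\,\KK f(X_i)},
\]
and let $a_{ii}=z_{ii}=0$. Then $a$ is symmetric, $|z_{il}|\le C(\log n)^\kappa a_{il}$ and $\E[z_{il}|X_i]=0$. For $i\le n$, let
\[
\xi_i=\sum_{l\le n}z_{il},\qquad\xi_i'=\sum_{l\le n,\,l\ne i}z_{n+i,l},\qquad\omega_i=\sum_{l\le n,\,l\ne i}\frac{\KK(X_i,X_l)}{(n-1)\,\KK f(X_i)} .
\]
Apply Bernstein's inequality conditionally on the point that indexes the row. By \eqref{eq:norms},
\begin{equation}\label{eq:rows}
\sum_{l\le2n}a_{il}\prec1,\qquad\sum_{l\le2n}a_{il}^2\prec\frac Nn,\qquad|\xi_i|+|\xi_i'|+|\omega_i-1|\prec\sqrt{N/n}.
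\end{equation}
The same inequality gives $\sum_{i\le2n}b_K(X_i)^2\prec n\int b_K^2f+1$. Set $U_i=b_K(X_i)+\xi_i$ and $U_i'=b_K(X_{n+i})+\xi_i'$. It follows that
\begin{equation}\label{eq:U}
|U_i|+|U_i'|\prec1,\qquad|U|^2+|U'|^2\prec L .
\end{equation}

\emph{Step 2: the quadratic term.}
Let $\Phi=|U|^2$, so that $\E\Phi=n\RR_n(K)$. Replace observation $l$ by observation $n+l$. This turns $U_l$ into $U_l'$ and adds $e_{il}=z_{i,n+l}-z_{il}$ to $U_i$ for $i\ne l$. With $e_{ll}=0$,
\[
\Phi^{(l)}-\Phi=U_l'^2-U_l^2+2\sum_iU_ie_{il}+\sum_ie_{il}^2 .
\]
By \eqref{eq:rows}, the absolute row and column sums of $e$ are $\prec1$, and hence so is its operator norm. Also $\sum_ie_{il}^2\prec N/n$. Together with \eqref{eq:U}, this yields
\[
\sum_l(\Phi^{(l)}-\Phi)^2\prec|U'|^2+|U|^2+N^2/n\prec L .
\]
The left side is deterministically bounded by a power of $n$. Its $L^{q/2}$ norm is therefore $O(n^sL)$ for all $q\ge2$ and $s>0$. By \eqref{eq:bblm} and Markov's inequality, $\Phi-n\RR_n(K)\prec\sqrt L$.

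When $\omega_i\ne0$, we have $D_i=U_i+\xi_i(1/\omega_i-1)$. Thus $|D-U|\prec n^{-1/(2\kappa)}\sqrt N$, and
\[
|D|^2-n\RR_n(K)\prec n^{-1/(2\kappa)}L+\sqrt L .
\]

\emph{Step 3: the cross term.}
Write $D=D^0+W\varepsilon$, where $W_{il}$ is the weight of $Y_l$ in $\widetilde m_i$. Both $D^0$ and $W$ depend only on $X_1,\dots,X_n$. The diagonal of $W$ is zero, and $\|W\|_F^2\prec N$ by \eqref{eq:rows}. Condition on the inputs. Hoeffding's inequality, applied to each row, gives $|W\varepsilon|\prec\|W\|_F$. Applied once more, it gives
\[
\langle\varepsilon,D^0\rangle\prec|D^0|\le|D|+|W\varepsilon|\prec\sqrt L .
\]
By \eqref{eq:hw}, $\langle\varepsilon,W\varepsilon\rangle\prec\sqrt N$. Inserting these bounds in \eqref{eq:split},
\[
n\Delta_n(K)-n\RR_n(K)\prec n^{-1/(2\kappa)}L+\sqrt L .
\]
Since $\sqrt L\le n^{-\eta/2}(L+n^\eta)$, a union bound over $\DD_n$ completes the proof.
\end{proof}

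\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $\rho_n=n^{-1/\kappa}$. By \eqref{eq:op}, every Lipschitz function $u$ satisfies
\begin{equation}\label{eq:unif}
\|\KK u-u\|_\infty\le C\rho_n\|K\|_1\to0 .
\end{equation}
So $\KK f\to f$ and $\overline m\to m$ uniformly, and Proposition~\ref{prop:cv} applies.

If $\KK(x,y)\ne0$, then $\|x-y\|_\infty\le\rho_n$. On this set, $f(x)f(y)/(\KK f(x))^2\to1$ and $m(y)-\overline m(x)\to0$ uniformly. The integral $\int\KK(x,y)^2dx$ equals $\|K\|_2^2$ for $y\in(\rho_n,1-\rho_n)^d$ and is always at most $3^d\|K\|_2^2$. The second term of $\RR_n(K)$ is therefore $(\Sigma+o(1))\|K\|_2^2/n$. Finally, $\|K\|_2^2\ge(2\rho_n)^{-d}$ by the Cauchy--Schwarz inequality, so the term $n^{\eta-1}$ is negligible for $\eta<d/\kappa$.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:bias} and~\ref{lem:mixed}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
\emph{A trace inequality.}
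We complete a square, in the manner of \cite[Chapter~VII]{HLP}. For $\psi\in H^2(0,\infty)$ with bounded support,
\begin{align*}
\int_0^\infty(\psi^2+\psi''^2)&=\int_0^\infty(\psi''+\sqrt2\,\psi'+\psi)^2+\sqrt2\,\psi(0)^2+2\psi(0)\psi'(0)+\sqrt2\,\psi'(0)^2\\
&\ge\psi'(0)^2/\sqrt2 .
\end{align*}
Now let $\psi\in H^2(0,\ell)$ with $\ell\ge1$. Apply this inequality to $\zeta(\cdot/\ell)\psi$, where $0\le\zeta\le1$ is a fixed smooth cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$. On $(0,\ell)$ we have $\|\psi'\|_2\le C(\|\psi\|_2+\|\psi''\|_2)$ with $C$ independent of $\ell$. The cutoff therefore costs a factor $1+O(1/\ell)$. After rescaling, for every $\eta>0$ there is $\ell$ such that, for all $\tau>0$ and $w\in H^2(0,\ell\tau)$,
\begin{equation}\label{eq:trace}
(1-\eta)\,w'(0)^2\le\sqrt2\,\Bigl(\tau^{-3}\int_0^{\ell\tau}w^2+\tau\int_0^{\ell\tau}w''^2\Bigr).
\end{equation}

\emph{Proof of (i).}
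Consider the face $x_1=0$ and write $x=(t,x')$. All remainders below are uniform in $x'$ and $K$. For $u\in\{f,g\}$, let $u^\flat$ be the result of applying the operator \eqref{eq:op} of $\prod_{j\ge2}k_j$ in the variable $x'$. For $|t|\le1/8$ and large $n$,
\[
\KK u(t,x')=\int k_1(t-s)\,u^\flat(|s|,x')\,ds .
\]
The distributional second derivative of $s\mapsto u^\flat(|s|,x')$ is $2\,\partial_1u^\flat(0,x')\,\delta_0+\partial_1^2u^\flat(|s|,x')$. As $\|k_1\|_1\ge1$, the argument for \eqref{eq:unif} gives $\partial_1u^\flat(0,x')=\partial_1u(0,x')+o(1)$. Hence $t\mapsto\KK u(t,x')$ is even and continuously differentiable, and
\[
\partial_t\KK u(0,x')=0,\qquad\partial_t\KK u=O(\|K\|_1),\qquad\partial_t^2\KK u=2k_1(t)\bigl(\partial_1u(0,x')+o(1)\bigr)+O(\|K\|_1).
\]
Put $w(t)=(\KK g-m\,\KK f)(t,x')$ and $a=(f\,\partial_1m)(0,x')$. Since $\partial_1g-m\,\partial_1f=f\,\partial_1m$, we obtain
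\[
w'(0)=-a+o(1),\qquad w''(t)=2k_1(t)(a+o(1))+O(\|K\|_1).
\]

Take $\tau=3/(8\sqrt2\,R(k_1))$. Since $R(k_1)\ge1/(2\rho_n)$, we have $\tau\|K\|_1\to0$. Using $\int_0^\infty k_1^2=R(k_1)/2$,
\[
\sqrt2\,\tau\int_0^{\ell\tau}w''^2\le2\sqrt2\,\tau R(k_1)\,a^2+o(1)=\tfrac34a^2+o(1).
\]
Now \eqref{eq:trace} gives
\[
\int_0^{\ell\tau}w^2\ge\frac{\tau^3}{4\sqrt2}\bigl((1-4\eta)a^2-o(1)\bigr)=\frac{27}{8192\,R(k_1)^3}\bigl((1-4\eta)a^2-o(1)\bigr).
\]
In this layer, $b_K^2f=w^2f/(\KK f)^2=(1+o(1))\,w^2/f(0,x')$. Integrate over $x'\in[\eta,1-\eta]^{d-1}$, and do the same on each face. The $2d$ layers are disjoint for large $n$, so their contributions add. Letting $\eta\to0$ proves (i).

\emph{Proof of (ii).}
By symmetry, assume that $j=1$ and that $\partial_1^rm$ is not identically zero on $x_1=0$, where $r=r_1$. By Leibniz's rule, the odd normal derivatives of $g$ of order less than $r$ vanish on this face. As above, $\KK g$ is even and $r$ times continuously differentiable in $t$, with $|\partial_t^{r+1}\KK g|\le C(|k_1(t)|+\|K\|_1)$. By \hyp5, $\KK f$ is even and smooth in $t$, and its derivatives up to order $r+1$ are $O(\|K\|_1)$.

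Odd derivatives of even functions vanish at zero. Leibniz's rule therefore gives
\[
w^{(r)}(0)=-(\partial_1^rm\cdot\KK f)(0,x'),\qquad|w^{(r+1)}(t)|\le C(|k_1(t)|+\|K\|_1).
\]
In particular, $|w^{(r)}(0)|\ge c$ for large $n$ on a fixed set of points $x'$ of positive measure. Rescaling the Sobolev embedding $H^{r+1}(0,1)\subset C^r[0,1]$ gives
\[
w^{(r)}(0)^2\le C\Bigl(\tau^{-2r-1}\int_0^\tau w^2+\tau\int_0^\tau(w^{(r+1)})^2\Bigr).
\]
Take $\tau=c_0/R(k_1)$. The last term is at most $Cc_0+o(1)$, and it is absorbed by the left side if $c_0$ is small. Thus $\int_0^\tau w^2\ge c\,R(k_1)^{-2r-1}$ on that set, and integrating over $x'$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Closure under products follows from the product rule for differences, applied in each coordinate of $\mathsf s$.

For the inclusion, we may assume $\alpha\le d$. Let $\ell=\lceil\alpha\rceil-1$, and let $t_1\le t_2\le\cdots$ be the numbers $|x_j-y_j|$, $j\in\mathsf s$. If $|\mathsf s|\le\ell$, the left side of \eqref{eq:mixed} is at most $C\prod t_j$. Otherwise it is at most
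\[
C\,t_1\cdots t_\ell\,t_{\ell+1}^{\alpha-\ell}\le C\Bigl(\prod t_j\Bigr)^{\alpha/|\mathsf s|}.
\]
Both bounds are at most $C\prod t_j^{\alpha/d}$.

Let $u\in\MM^\beta$ and $\theta_\nu=\int u\phi_\nu$. We follow Bernstein's classical argument for absolute convergence. The map $F$ acts coordinatewise and is $1$-Lipschitz, so the periodic function $u\circ F$ also satisfies \eqref{eq:mixed}. Given $l\in\N^d$, take its mixed difference with step $2^{-l_j}$ in each coordinate for which $l_j\ge1$. For $\nu\in I_l$, this multiplies the Fourier coefficient by factors $e^{i\pi\nu_j2^{-l_j}}-1$, each of modulus at least $\sqrt2$. By Parseval's identity, $\sum_{\nu\in I_l}\theta_\nu^2\le C2^{-2\beta|l|}$. Since $\#I_l\le2^{|l|}$,
\[
\|\KK u-u\|_2^2\le CJ^{d-1}2^{-2\beta J},\qquad\|\KK u-u\|_\infty\le C\sum_{|l|>J}2^{(1/2-\beta)|l|}.
\]
Both conclusions follow from $\beta>1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exp} and Corollary~\ref{cor:false}}

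\begin{proof}[Proof of Theorem~\ref{th:exp}]
Let $\overline h=\max_jh_j$. By \eqref{eq:op} and Taylor's formula,
\begin{align*}
(\KK g-m\,\KK f)(x)&=\int K_h(v)\,f(F(x+v))\bigl(m(F(x+v))-m(x)\bigr)\,dv\\
&=f(x)\sum_j\partial_jm(x)\,e_j(x_j)+O(\overline h^2),
\end{align*}
where $e_j(x_j)=\int K_h(v)(F(x+v)_j-x_j)\,dv$. Since $k$ is even,
\[
e_j(t)=h_j\,\varphi_k(t/h_j)-h_j\,\varphi_k((1-t)/h_j).
\]
As $\KK f=f+O(\overline h)$, we get $b_{K_h}=\sum_j\partial_jm\,e_j+O(\overline h^2)$. The functions $e_j$ depend on different coordinates and satisfy $\|e_j\|_1=O(h_j^2)$. Expanding the square,
\[
\int b_{K_h}^2f=B(k)\sum_jA_jh_j^3+O(\overline h^4).
\]
Also $\|K_h\|_2^2=R(k)^d/(h_1\cdots h_d)$. Any subset of $\mathbb H_n$ of polynomial size defines a local dictionary. Corollary~\ref{cor:local} therefore gives the expansion uniformly on such a subset.

Suppose that $k$ is Lipschitz. On $\mathbb H_n$ each $h_j$ is at least $1/n$, so $\|K_h-K_{h'}\|_\infty\le n^C\|h-h'\|_\infty$. Take a net of $\mathbb H_n$ of mesh $n^{-C'}$ and polynomial size. By \eqref{eq:rows} and \eqref{eq:unif}, with probability tending to one, all the denominators $\sum_{l\ne i}\KK(X_i,X_l)$ exceed $cn$ on the net. For $C'$ large, moving $h$ to the nearest point of the net then changes $\Delta_n(K_h)$ and the deterministic terms by at most $1/n$. This is negligible, because $\overline h^3+(nh_1\cdots h_d)^{-1}\ge n^{-3/(d+3)}$.
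\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
In (i) we have $\gamma<1/6$ and $\gamma d<1/2$. Hence $\sqrt n\,h_1^3\to\infty$ and $\sqrt n/(nh_1^d)\to0$. Theorem~\ref{th:exp}, with $\delta$ small enough, gives $\sqrt n\,\Delta_n\to\infty$ in probability, while $\sqrt n(T_n^\circ-T)$ is tight.

For (ii), we use the following identity, valid for all positive $B$ and $R$:
\begin{equation}\label{eq:amgm}
\min_{h\in(0,\infty)^d}\Bigl(B\sum_jA_jh_j^3+\frac{\Sigma R^d}{nh_1\cdots h_d}\Bigr)=\mathsf C(BR^3)\,n^{-3/(d+3)} .
\end{equation}
To see it, split the last term into three equal parts. The product of the resulting $d+3$ terms does not depend on $h$, so their sum is minimal when they are equal. Each $h_j$ is then of order $n^{-1/(d+3)}$, and the minimizer lies in $\mathbb H_n$ for large $n$. Under \hyp4, the remainder in Theorem~\ref{th:exp} is uniformly negligible relative to the main terms. Thus
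\[
T_n^\circ-\widetilde T_n^{\rm cv}=\bigl(\mathsf C(Q(k))+o_\P(1)\bigr)n^{-3/(d+3)},
\]
and the three cases follow from the central limit theorem for $T_n^\circ$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:lower} and~\ref{th:iff}}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Corollary~\ref{cor:local} and Lemma~\ref{lem:bias}(i), uniformly over $\DD_n$,
\[
\Delta_n(K)\ge(1-o_\P(1))\Bigl(\frac{27}{8192}\sum_j\frac{A_j}{R(k_j)^3}+\frac\Sigma n\prod_jR(k_j)\Bigr).
\]
The lower bound follows from \eqref{eq:amgm} with $h_j=1/R(k_j)$, $B=27/8192$ and $R=1$.

For sharpness, consider Silverman's kernel
\[
k_*(t)=\tfrac12e^{-|t|/\sqrt2}\sin\bigl(|t|/\sqrt2+\pi/4\bigr),
\]
whose Fourier transform is $1/(1+\omega^4)$. The function $s\mapsto\varphi_{k_*}(|s|)$ has second derivative $2k_*-2\delta_0$, so its Fourier transform is $2\omega^2/(1+\omega^4)$. Plancherel's identity gives
\[
R(k_*)=\frac3{8\sqrt2},\qquad B(k_*)=\frac1{4\sqrt2},\qquad Q(k_*)=\frac{27}{8192}.
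\]
Multiply $k_*$ by a smooth even cutoff of growing width, renormalize, and rescale the support to $[-1,1]$. Since $k_*$ decays exponentially, this produces Lipschitz kernels $k$ with $Q(k)$ arbitrarily close to $27/8192$. By Theorem~\ref{th:exp}, each of them attains the constant $\mathsf C(Q(k))$ at the minimizer in \eqref{eq:amgm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
(i) Let $E=\int b_K^2f+\prod_jR(k_j)/n$. Lemma~\ref{lem:bias}(ii) gives $R(k_j)\ge cE^{-1/(2r_j+1)}$ when $r_j<\infty$, and $R(k_j)\ge1/2$ always. Hence $E\ge cE^{-\Gamma}/n$, that is, $E\ge cn^{-1/(1+\Gamma)}$. Corollary~\ref{cor:local} concludes.

(ii) We may assume $\eta<1/(1+\Gamma)$. Take
\[
h_j=n^{-1/((1+\Gamma)(2r_j+1))}\ \text{ if }r_j<\infty,\qquad h_j=n^{-\eta/d}\ \text{ if }r_j=\infty .
\]
Let $k$ have vanishing moments of orders $1,\dots,q-1$. Here $q$ exceeds every finite $r_j$, and also exceeds $d/\eta$ if some $r_j$ is infinite. The kernels $K_h$ form a local dictionary, and $\|K_h\|_2^2/n\le Cn^{\eta-1/(1+\Gamma)}$.

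The operator $\KK$ is the product of $d$ commuting univariate operators $\KK_j$, each of norm at most $\|k\|_1$ on $L^2$. Thus $\|\KK u-u\|_2\le C\sum_j\|\KK_ju-u\|_2$.

Let $u\in\{f,g\}$ and $r_j<\infty$. As a function of $x_j$, $u\circ F$ has a Lipschitz derivative of order $r_j-1$ and is smooth away from the faces. By Taylor's formula, $\KK_ju-u$ is $O(h_j^{r_j})$ within distance $h_j$ of the two faces and $O(h_j^q)$ elsewhere. So $\|\KK_ju-u\|_2^2\le Ch_j^{2r_j+1}$. If $r_j=\infty$, the bound $O(h_j^q)=O(1/n)$ holds everywhere. Therefore $\int b_{K_h}^2f\le Cn^{-1/(1+\Gamma)}$, and Corollary~\ref{cor:local} concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hyp}}

\begin{proof}
(i) Write $\widetilde m_i=\widetilde g_i/\widetilde f_i$, where the numerator and denominator have been divided by $n-1$. Lemma~\ref{lem:mixed} applies to $f$ and $g$. In particular, $\KK f\to f$ uniformly. By Bernstein's inequality and a union bound, the event
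\[
\mathcal E=\{\min_i\widetilde f_i\ge\tfrac12\min f\}
\]
has probability tending to one. It depends only on the inputs.

On $\mathcal E$ we have $|D_i|\le C|\widetilde g_i-m(X_i)\widetilde f_i|$. Conditioning on $X_i$, and using that $m$ and $\sigma^2$ are bounded,
\[
\E\bigl[\mathbf 1_{\mathcal E}|D|^2\bigr]\le Cn\,\|\KK g-m\,\KK f\|_2^2+C\,\#\Lambda_n=o(\sqrt n).
\]
Similarly, $\E[\mathbf 1_{\mathcal E}\|W\|_F^2]\le C\,\#\Lambda_n=o(\sqrt n)$. Since $W$ has zero diagonal and $D^0=\E[D|X_1,\dots,X_n]$,
\[
\E\bigl[\mathbf 1_{\mathcal E}\langle\varepsilon,D\rangle^2\bigr]\le C\,\E\bigl[\mathbf 1_{\mathcal E}(|D^0|^2+\|W\|_F^2)\bigr]=o(\sqrt n).
\]
By \eqref{eq:split}, $\Delta_n(K_n^{\rm hc})=o_\P(n^{-1/2})$.

(ii) The Rudin--Shapiro signs \cite{Rudin} give, for each $l\ge1$, a polynomial $P_l(t)=\sum_{\nu\in I_l}\pm\cos(\pi\nu t)$ with $\|P_l\|_\infty\le2^{l/2}$. Take independent uniform inputs, $X=(V_1,\dots,V_d)$, and
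\[
Y=m(X)+V_{d+1}-\tfrac12,\qquad m(x)=\sum_{l\ge1}\prod_{j=1}^d2^{-l}P_l(x_j).
\]
By Bernstein's inequality for trigonometric polynomials, the $l$th term has $\mathcal C^\alpha$ norm $O(2^{l(\alpha-d/2)})$. So $m\in\mathcal C^\alpha$ for every $\alpha<d/2$.

An increment of $2^{-l}P_l$ over a step $t$ is at most $C2^{-l/2}\min(1,2^lt)$. Both the supremum and the sum of these bounds over $l$ are $O(t^{1/2})$. Using the sum in one coordinate of $\mathsf s$ and the supremum in the others shows that $m\in\MM^{1/2}$.

Here $\KK f=1$ for every kernel, and $\sigma^2=1/12$. With $\theta_\nu=\int m\phi_\nu$,
\[
\RR_n(K)\ge\sum_\nu\Bigl((1-\lambda_\nu)^2\theta_\nu^2+\frac{\lambda_\nu^2}{12n}\Bigr)\ge\frac12\sum_\nu\min\Bigl(\theta_\nu^2,\frac1{12n}\Bigr).
\]
The first inequality also gives $\RR_n(K)\ge\|K\|_2^2/(12n)$. For each $l\ge1$, there are $2^{(l-1)d}$ indices with $\theta_\nu^2=2^{-d-2ld}$. Taking the smallest $l$ with $2^{ld}\ge\sqrt n$ shows that $\RR_n(K)\ge cn^{-1/2}$ for every kernel. Proposition~\ref{prop:cv} with $\eta=1/4$ completes the proof.
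\end{proof}

\end{document}
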